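\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\D}{{\rm D}}
\newcommand{\A}{\mathcal A}
\newcommand{\inte}{{\rm int}\, }
\newcommand{\fr}{{\rm bd}\, }
\newcommand{\Coneone}{{\rm C}^{1,1}}
\newcommand{\Cb}{{\rm C}^\infty_b}
\newcommand{\ball}[2]{{\rm B}\left(#1, #2\right)}

\title[Necessity of uniform convexity]{On the necessity of uniform convexity
in the Polyak convexity principle for a single mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}


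\begin{document}

\begin{abstract}
By Uderzo's extension of the Polyak convexity principle, a $\Coneone$
diffeomorphism preserves the convexity of small sets whose modulus of convexity
is at least $c\epsilon^2$, with $c$ large enough. This paper determines how far
the order $\epsilon^2$ can be relaxed when the sets may be tailored to the
mapping. Given a separable Banach space and a positive function
$\omega(\epsilon)=o(\epsilon^2)$, one $\Coneone$ diffeomorphism is constructed
such that every proper closed convex set with at least two points and with
convex image is uniformly convex, with modulus at least $\omega$ near zero. In
spaces of dimension at least two having an equivalent norm with modulus of
convexity of power type $2$, the rate $o(\epsilon^2)$ is optimal, and no
${\rm C}^2$ diffeomorphism forces even strict convexity. Each separable space
without such a norm carries a $\Coneone$ diffeomorphism under which no closed
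convex set, except the trivial ones, has convex image. An application to
Lagrangian duality is given.
\end{abstract}

\maketitle

\section{Introduction}

A nonlinear change of variables usually destroys the convexity of a set. It was
discovered by B.T. Polyak \cite{Poly01} that small balls in a Hilbert space are
an exception: their images under a $\Coneone$ mapping with surjective derivative
are convex. As a consequence, certain nonconvex optimization problems have no
duality gap. The principle was carried over to balls in Banach spaces with
modulus of convexity of power type $2$ in \cite{BBPP12,Uder13}. In
\cite{Uder17}, A. Uderzo asked which classes of convex sets, besides balls, keep
their convexity under smooth transformations. He showed that, near a regular
point, this is the case for the sets with closed image whose modulus of
convexity satisfies $\delta_S(\epsilon)\ge c\epsilon^2$, with $c$ above a
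threshold determined by the mapping. Quantitative results on strong and weak
convexity of images in Hilbert spaces were later obtained by G.E. Ivanov
\cite{Ivan20}.

These conditions are sufficient ones, and it is natural to ask how much of the
rotundity is needed. The usual way to test this is to fix a set and then choose a
mapping that bends it where it is flat. In this manner G. Rei{\ss}ig showed that
the principle fails for planar $l^p$ balls with $p>2$
\cite[Example 3.4]{Reis07}. Such examples leave open the possibility that each
mapping has its own supply of convex sets with convex images, which may have flat
pieces or empty interior. For instance, a shear $(x,t)\mapsto(x,t+q(x))$ preserves
the convexity of vertical segments. This is so even when $q$ is one of the
quadratic forms in \cite{KaKoVe08} that are not differences of continuous convex
functions.

The present paper excludes that possibility. In every separable Banach space, and
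for every positive function $\omega(\epsilon)=o(\epsilon^2)$, a single $\Coneone$
diffeomorphism is constructed that forces the lower bound
$\delta_S(\epsilon)\ge\omega(\epsilon)$, for small $\epsilon$, on \emph{all}
closed convex sets $S$ with convex image. Nothing is assumed on the size, the
position or the interior of $S$. Thus, whatever class of closed convex sets is put
in place of Uderzo's, even one depending on the mapping, its members must for some
mappings be uniformly convex of an order as close to $\epsilon^2$ as one wishes.
In the spaces of dimension at least two that admit a norm of power type $2$, the
result is optimal in two respects: no mapping in the scope of the principle forces
a bound $c\epsilon^2$, and no ${\rm C}^2$ diffeomorphism forces strict convexity.

The statement appears to be new even in the plane. The nearest result of this kind
seems to be that of A. Lytchak and A. Petrunin \cite{LytPet22}, which concerns all
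convex sets in a generic Riemannian manifold. There, a connected convex set lies in
a geodesic or has interior points, and in dimension at least three it is strictly
convex if it is bounded by a ${\rm C}^1$ hypersurface. Their theorem is
finite-dimensional and qualitative, and rests on transversality. The method used
here is different. It superposes perturbations at rapidly decreasing scales,
located by means of the dense forests of Y. Solomon and B. Weiss \cite{SolWei16}.

The paper is organized as follows. Section \ref{Sec:2} contains the preliminaries
and the basic perturbation. In Section \ref{Sec:3} the diffeomorphism is
constructed and the optimality of the result is proved. Section \ref{Sec:4} draws
consequences for Lagrangian duality and for spaces with no norm of power type $2$.

\section{Notations and preliminaries} \label{Sec:2}

All spaces are real. The closed ball with center $x$ and radius $r$ is
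$\ball{x}{r}$, and $\ball{A}{r}$ is the set of points at distance at most $r$ from
a set $A$. The symbols $\inte A$ and $\fr A$ stand for interior and boundary,
$[x,y]$ for a segment, and $x_t$ for $(1-t)x+ty$. A mapping is of class $\Coneone$
if it has a Lipschitz continuous derivative, and of class $\Cb$ if it and its
derivatives of all orders are bounded. The supremum norm is $\|\cdot\|_\infty$. Put
$$
 \Delta g(z,v)=\frac{g(z+v)+g(z-v)}{2}-g(z).
$$
If $\D g$ is $\ell$-Lipschitz on a convex set, then on that set
\begin{equation} \label{in:taylor}
\begin{gathered}
 \|(1-t)g(x)+tg(y)-g(x_t)\|\le\frac{\ell}{2}\,t(1-t)\|x-y\|^2,\quad t\in[0,1],\\
 \|\Delta g(z,v)\|\le\frac{\ell}{2}\|v\|^2 .
\end{gathered}
\end{equation}

\subsection{Uniformly convex sets}

Let $S$ be a closed convex subset of a Banach space $\X$, with at least two
points. If $\epsilon>0$ is the distance of two points of $S$, the \emph{modulus of
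convexity} $\delta_S(\epsilon)$ is the supremum of the numbers $\delta\ge0$ such that
$$
 \ball{\frac{x+y}{2}}{\delta}\subseteq S,\quad\forall x,y\in S:\ \|x-y\|=\epsilon .
$$
The set is \emph{uniformly convex} if $S\ne\X$ and $\delta_S$ is positive. A norm is
said to be \emph{of power type $2$} if the modulus of its unit ball is at least
$c\epsilon^2$ for some $c>0$.

\begin{remark} \label{rem:facts}
(i) Uniformly convex sets are bounded (see \cite{BalRep09}).

(ii) If $\X$ has an equivalent norm of power type $2$, a suitable multiple $N$ of
the square of that norm satisfies (see \cite{Xu91})
\begin{equation} \label{in:N}
 N(x_t)\le(1-t)N(x)+tN(y)-t(1-t)\|x-y\|^2
\end{equation}
for all $x,y\in\X$ and $t\in[0,1]$. In particular, $N(x)\ge\|x\|^2$.
\end{remark}

For unit balls, $\delta_S(\epsilon)/\epsilon^2$ is equivalent to a nondecreasing
function, as shown by T. Figiel \cite{Figi76}. The next lemma is a directional form
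of this fact. Given $x\ne y$, $w\in\X$ and $h>0$, call \emph{$h$-chord} any segment
$$
 \left[a,\ a+h\left(\frac{y-x}{\|y-x\|}+sw\right)\right],
 \qquad a\in\X,\quad |s|\le\frac18 .
$$

\begin{lemma} \label{lem:scales}
Let $S$ be closed and convex, $x,y\in S$, $\epsilon=\|x-y\|$, $0<h\le\epsilon/2$,
$\|w\|\le1$ and $\rho\ge0$. Suppose that every $h$-chord contained in
$S\cap([x,y]+[0,\epsilon]w)$ has a point $z$ with $z+\rho w\in S$. Then
$$
 \frac{x+y}{2}+\min\left\{\frac{\epsilon}{64},\frac{\rho\epsilon^2}{16h^2}\right\}w\in S .
$$
\end{lemma}

\begin{proof}
For $|t|\le\epsilon/2$ set
$$
 d(t)=\sup\left\{s\ge0:\ \frac{x+y}{2}+t\,\frac{y-x}{\epsilon}+sw\in S\right\}.
$$
One may assume that $d(0)<\epsilon/64$. The function $d$ is concave and
nonnegative, so $d\le2d(0)$. Hence its slopes on $[-\epsilon/4,\epsilon/4]$ are at
most $8d(0)/\epsilon\le1/8$ in absolute value. Over a subinterval of length $h$, the
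chord of the graph of $d$ therefore defines an $h$-chord to which the hypothesis
applies. So $d$ exceeds its chord by at least $\rho$ somewhere, and the slope of $d$
decreases by at least $4\rho/h$ on that subinterval. There are at least
$\epsilon/(4h)$ nonoverlapping such subintervals. It follows that
$16d(0)/\epsilon\ge\rho\epsilon/h^2$.
\end{proof}

Taking $h=2\epsilon'$ and $\rho=\delta_S(\epsilon')$, one obtains
\begin{equation} \label{in:figiel}
 \delta_S(\epsilon)\ge\frac1{64}\min\left\{\epsilon,\
 \frac{\delta_S(\epsilon')}{(\epsilon')^2}\,\epsilon^2\right\},
 \quad\forall\epsilon'\in(0,\epsilon/4].
\end{equation}

\subsection{Twisting of segments}

\begin{definition}
Let $W\ne\{0\}$ be a finite-dimensional subspace of the target space of a mapping
$g$. We say that $g$ \emph{twists a segment $\sigma$ by $\rho>0$ in $W$} if
$g(\sigma)\subseteq W$ and there is $z\in\sigma$ with the following property: for
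every $\lambda\in W^*$ of norm one, there is $v$ such that $z\pm v\in\sigma$ and
$\lambda(\Delta g(z,v))\ge\rho$.
\end{definition}

\begin{lemma} \label{lem:push}
Let $g:\X\longrightarrow\X$ be $1$-Lipschitz, $\alpha\in(0,1/8]$ and
$f={\rm id}+\alpha g$. Let $S$ be closed and convex, with $f(S)$ convex. Let
$x,y,\epsilon,h,w$ be as in Lemma \ref{lem:scales}, with $\epsilon\le1$ and $w\in W$,
and put $\Sigma=[x,y]+[0,2]w$. Suppose that $g(\Sigma)\subseteq W$ and that $g$ twists
every $h$-chord in $\Sigma$ by $\theta h^2/2$ in $W$, where $\theta\in(0,1]$. Then
$$
 \frac{x+y}{2}+\frac{\alpha\theta}{64}\,\epsilon^2w\in S .
$$
\end{lemma}

\begin{proof}
As $f$ is a homeomorphism of $\X$, the set $f(S)$ is closed. Put
$\rho=\alpha\theta h^2/4$. Take an $h$-chord
$\sigma\subseteq S\cap([x,y]+[0,\epsilon]w)$, and let $z$ be as in the definition of
twisting. The closed convex set $(f(S)-f(z))\cap W$ contains
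$\Delta f(z,v)=\alpha\Delta g(z,v)$ whenever $z\pm v\in\sigma$. By separation, it
contains the ball of $W$ with center $0$ and radius $2\rho$. Since $z$ and $z+\rho w$
lie in $\Sigma$, the vector $f(z+\rho w)-f(z)$ belongs to this ball. Thus
$z+\rho w\in S$, and Lemma \ref{lem:scales} applies.
\end{proof}

The following is \cite[Theorem 1.3]{SolWei16}, on the existence of uniformly
discrete dense forests, after a dilation.

\begin{theorem}[Solomon--Weiss] \label{thm:forest}
For every $n\in\N$ and $K>0$ there are $L>0$ and a subset $F$ of the Euclidean space
$\R^n$ such that distinct points of $F$ are at distance at least $3K$, and every
segment of length $L$ passes within distance $1$ of a point of $F$.
\end{theorem}

It allows one to make a given mapping twist segments, with almost no increase of the
second derivative. It is essential that the constant $\theta$ below is independent of
the mapping and of the scale.

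\begin{lemma} \label{lem:twist}
For $m\in\N$ and $\eta\in(0,1)$ there are $\theta=\theta(m,\eta)\in(0,1]$ and
$C=C(m,\eta)$ with the following property. Let $E$ and $W$ be nonzero normed spaces
of dimension at most $m$, let $G\in\Cb(E,W)$ satisfy $\|\D^2G\|_\infty\le3$, and let
$\varnothing\ne A\subseteq E$ and $h>0$. Then there is $q\in\Cb(E,W)$ such that:
\begin{itemize}
\item[(i)] $q$ vanishes outside $\ball{A}{h}$, $\|q\|_\infty\le Ch^2$ and
$\|\D q\|_\infty\le Ch$;
\item[(ii)] $\|\D^2(G+q)\|_\infty\le\max\{1,\|\D^2G\|_\infty\}+\eta$;
\item[(iii)] $G+q$ twists by $\theta h^2$ in $W$ every segment in $A$ of length at
least $h/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a Euclidean norm on $E$ with $|\xi|\le\|\xi\|\le m|\xi|$. Let
$\chi_0:\R\longrightarrow[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$
on $[1,+\infty)$. The logarithmic cut-off
$\chi(\xi)=\chi_0(\log(|\xi|/3)/\log(K/3))$ equals $1$ for $|\xi|\le3$ and $0$ for
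$|\xi|\ge K$. For $K=K(m,\eta)$ large enough,
$$
 |\xi|\,|\D\chi(\xi)|\le\frac{\eta}{8m^2},\qquad
 |\xi|^2|\D^2\chi(\xi)|\le\frac{\eta}{8m^2}.
$$
Let $(u_k)$ be an Auerbach basis of $W$, so that $\max_k|\lambda(u_k)|\ge1/m$ for
every $\lambda\in W^*$ of norm one. Using scalar bumps with disjoint supports, choose
a smooth curve $b:\R\longrightarrow W$, supported in $(1,2)$ and passing through all
the points $\pm cu_k$. Here $c=c(m)\in(0,1]$ is so small that $\xi\mapsto b(|\xi|)$ and
its first two derivatives are bounded by $1$.

Take $F$ and $L$ from Theorem \ref{thm:forest}, with $L$ valid in all dimensions up to
$m$, and put $s=h/(4m(L+K+6))$. Let $p$ range over the points of $sF$ whose Euclidean
distance from $A$ is at most $s$. Define
$$
 R_p(\xi)=G(\xi)-G(p)-\D G(p)(\xi-p),\qquad \chi_p(\xi)=\chi((\xi-p)/s),
$$
$$
 q(\xi)=\sum_p\left[-\chi_p(\xi)R_p(\xi)+s^2b(|\xi-p|/s)\right].
$$
The summands are supported in the balls $|\xi-p|\le Ks$, which are uniformly separated
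and lie in $\ball{A}{h}$. Moreover,
$$
 \|R_p(\xi)\|\le\tfrac32m^2|\xi-p|^2,\qquad\|\D R_p(\xi)\|\le3m|\xi-p| .
$$
This gives $q\in\Cb(E,W)$ and (i). On $|\xi-p|\le3s$, the mapping $G+q$ is an affine
mapping plus $s^2b(|\xi-p|/s)$, so its second derivative has norm at most $1$. On
$3s\le|\xi-p|\le Ks$, the Leibniz rule gives
$$
 \|\D^2(G+q)-(1-\chi_p)\D^2G\|\le\left(6m+\tfrac32m^2\right)\frac{\eta}{8m^2}\le\eta .
$$
This proves (ii).

A segment $\sigma$ as in (iii) has Euclidean length at least $(L+6)s$. Its central part
of length $Ls$ passes within $s$ of one of the points $p$. Hence $\sigma$ contains all
points $\xi$ of its line with $|\xi-p|\le2s$. Let $z$ be the orthogonal projection of
$p$ on that line, so that $|z-p|\le s$. For each $r\in(1,2)$ there is $v$ with
$z\pm v\in\sigma$ and $|z\pm v-p|=rs$, and then $\Delta(G+q)(z,v)=s^2b(r)$. Thus (iii)
holds with $\theta=cs^2/(mh^2)$, which depends only on $m$ and $\eta$.
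\end{proof}

\section{A mapping that forces uniform convexity} \label{Sec:3}

The main result reads as follows.

\begin{theorem} \label{thm:main}
Let $\X\ne\{0\}$ be a separable Banach space, let $\alpha\in(0,1/8]$, and let
$\omega:(0,+\infty)\longrightarrow(0,+\infty)$ satisfy
$\omega(\epsilon)/\epsilon^2\to0$ as $\epsilon\to0^+$. Then there exist
$\epsilon_0\in(0,1]$ and $g:\X\longrightarrow\X$, with $\|g\|_\infty\le1$,
$\|\D g\|_\infty\le1$ and $\D g$ Lipschitz with constant $3$, such that the $\Coneone$
diffeomorphism $f={\rm id}+\alpha g$ has the following property. If $S\subseteq\X$ is
closed and convex and $f(S)$ is convex, then
\begin{equation} \label{in:main}
 \ball{\frac{x+y}{2}}{\omega(\|x-y\|)}\subseteq S,
 \quad\forall x,y\in S:\ 0<\|x-y\|\le\epsilon_0 .
\end{equation}
In particular, if $S\ne\X$ has at least two points, then $S$ is uniformly convex and
$\delta_S(\epsilon)\ge\omega(\epsilon)$ for all $\epsilon\le\epsilon_0$ in the domain
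of $\delta_S$.
\end{theorem}

In finite dimension it suffices to iterate Lemma \ref{lem:twist}. In infinite
dimension the image of a segment is compact, so it cannot be twisted uniformly in all
directions. The directions are then treated one at a time, in thin disjoint tubes
accumulating at certain sheets. A set that reaches many sheets is made thick by the
tubes, and a set that is thick reaches many sheets. Comparing these two facts gives the
estimate.

\begin{proof}
For $j\ge1$ let $m_j=\dim\X$ if this is finite, and $m_j=j+5$ otherwise. Put
$$
 \theta_j=\min_{k\le j}\theta(m_k,2^{-k}),\qquad\kappa_j=\frac{\alpha\theta_j}{64}.
$$
Choose $1\ge\epsilon_0>\epsilon_1>\dots$, tending to $0$, such that
\begin{equation} \label{in:epsj}
 \omega(\epsilon)\le\frac{\kappa_j}{96}\,\epsilon^2,
 \quad\forall\epsilon\in(0,\epsilon_{j-1}],\ \forall j\ge1 .
\end{equation}

\smallskip\noindent{\it First part: the finite-dimensional case.}
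Let $g_0=0$ and $g_j=g_{j-1}+q_j$, where $q_j$ is given by Lemma \ref{lem:twist} with
$E=W=A=\X$, $G=g_{j-1}$, $\eta=2^{-j}$ and $h=h_j$. By induction,
$\|\D^2g_j\|_\infty\le2-2^{-j}$. Take $h_j\le\epsilon_j/2$ so small that
$\|q_j\|_\infty+\|\D q_j\|_\infty$ is at most $2^{-j}$, and at most
$2^{-j}\theta_kh_k^2/4$ for all $k<j$. The limit $g$ satisfies the required bounds, and
$\|g-g_j\|_\infty\le\theta_jh_j^2/4$. So $g$ twists by $\theta_jh_j^2/2$ in $\X$ every
segment of length at least $h_j/4$. If $\epsilon=\|x-y\|\in(\epsilon_j,\epsilon_{j-1}]$,
Lemma \ref{lem:push} gives $\ball{(x+y)/2}{\kappa_j\epsilon^2}\subseteq S$. By
\eqref{in:epsj}, this proves \eqref{in:main}.

\smallskip\noindent{\it Second part: sheets and tubes.}
From now on $\dim\X=\infty$. Fix a five-dimensional subspace $W_0$, a projection $P$ of
$\X$ onto $W_0$ with $\|P\|\le5$, and a lattice $\Lambda$ of full rank in $W_0$. A
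\emph{sheet} is a set
$$
 \Pi(a,b,c)=[a,b]+[0,2]c+\Lambda,\qquad a,b,c\in W_0 .
$$
Sheets are closed and $\Lambda$-periodic. Since $W_0/\Lambda$ is compact, two disjoint
closed $\Lambda$-periodic sets are at positive distance. The difference $\Pi'-\Pi$ of
two sheets lies in countably many affine subspaces of dimension four. Therefore
$\Pi+u$ misses $\Pi'$ for almost every $u\in W_0$.

Put $\tau_j=\kappa_{j+1}\epsilon_j^2/192$. There are finite families
$\A_1,\A_2,\dots$ of sheets, all of whose members, in the same family or not, are
pairwise disjoint, such that:
\begin{itemize}
\item[(A)] if $a,b,c\in W_0$, $\|a-b\|\le5$ and $\|c\|\le5$, there are $a',b',c'\in W_0$,
at distance less than $\tau_j$ from $a,b,c$ respectively, with $\Pi(a',b',c')\in\A_j$.
\end{itemize}
Indeed, these triples form a compact set modulo the simultaneous translation of $a$ and
$b$ by $\Lambda$. Take a finite $\tau_j/2$-net of it for each $j$. Then translate the
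resulting sheets, one after another, by vectors of norm less than $\tau_j/2$, so that
each misses the preceding ones.

For $i=1,2,\dots$, choose at \emph{step $i$} a number $t_i>0$ and, for every $j\le i$ and
$\Pi\in\A_j$, a translate $\Pi^i$ of $\Pi$ by a vector of norm less than $1/i$. The
\emph{tubes} $T(\Pi,i)=\ball{\Pi^i}{t_i}\cap W_0$ are required to satisfy:
\begin{itemize}
\item[(T1)] $\Pi^i$ misses every member of $\bigcup_k\A_k$;
\item[(T2)] the tubes of step $i$ are pairwise disjoint and miss every member of
$\A_1\cup\dots\cup\A_i$;
\item[(T3)] for $\Pi\in\A_j$, the tube $T(\Pi,i)$ misses all translates chosen at
earlier steps, and all tubes of the steps $j,\dots,i-1$.
\end{itemize}
This is possible. By (T1) and (T2) at the earlier steps, $\Pi$ is at positive distance
from the finitely many sets listed in (T3). So almost every choice of sufficiently small
translations will do, followed by a sufficiently small $t_i$.

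\smallskip\noindent{\it Third part: construction of $g$.}
Let $\Phi$ be a countable set of norm one functionals with
$\|x\|=\sup_{\phi\in\Phi}\phi(x)$ for all $x$, and let $\mathcal D$ be a countable dense
subset of $\X$. Let $(\phi_i,w_i)_{i\ge1}$ run through $\Phi\times\mathcal D$, taking each
value infinitely often. For $i\ge0$ put
$$
 W_i=W_0+{\rm span}\{w_1,\dots,w_i\},\qquad
 Z_i=\ker P\cap\ker\phi_1\cap\dots\cap\ker\phi_i .
$$
Starting from $g_0=0$, we define $g_i=g_{i-1}+q_i+r_i\in\Cb(\X,W_i)$, invariant under
translations by $Z_i$, such that
\begin{equation} \label{in:Mi}
 \|\D^2g_i\|_\infty\le M_i:=3-2^{1-i}.
\end{equation}
The term $r_i$ has the form
$$
 r_i(x)=a_ik_i^{-2}\cos(k_i\phi_i(x))\,Pw_i,\qquad a_i=\frac{2^{-i}\theta_i}{1+\|Pw_i\|},
$$
so that $\|\D^2r_i\|_\infty\le2^{-i}\theta_i$ for any choice of $k_i>0$.

Suppose that $g_0,\dots,g_{i-1}$ have been defined, and let
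$$
 \beta_i=2^{-i-1}\min\left(\{1\}\cup\{a_lk_l^{-2}/l:\ 1\le l<i\}\right).
$$
For $j\le i$ and $\Pi\in\A_j$, apply Lemma \ref{lem:twist} with $m=m_j$, $\eta=2^{-j}$,
$h=h_i$,
$$
 E=\X/(Z_{j-1}\cap\ker\phi_i),\qquad W=W_{j-1}+\R w_i,
$$
with $G$ induced by $g_{j-1}$, and with $A$ the image of $P^{-1}(\Pi^i)$ in $E$. Notice
that $g_{j-1}$ is used here, and not $g_{i-1}$: this keeps the dimensions below a bound
independent of $i$. Let $q_{\Pi,i}$ be the resulting perturbation, composed with the
quotient map. Such a composition does not change the norms of the derivatives. Let $q_i$
be the sum of these finitely many mappings. Since $P$ factors through $E$, the support of
$q_{\Pi,i}$ lies in $P^{-1}(\ball{\Pi^i}{5h_i})$. Choose first $h_i<\min\{1/i,t_i/5\}$ so
small, and then $k_i\ge i$ so large, that
\begin{equation} \label{in:choices}
\begin{gathered}
 \|q_i\|_\infty+\|\D q_i\|_\infty\le\beta_i,\qquad
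 \|r_i\|_\infty+\|\D r_i\|_\infty\le\beta_i,\\
 \|\D^3(g_{i-1}+q_i)\|_\infty\le a_ik_i/i .
\end{gathered}
\end{equation}

By (T2) and (T3), in a neighbourhood of $P^{-1}(T(\Pi,i))$ one has
$$
 g_i=g_{j-1}+q_{\Pi,i}+r_j+\dots+r_i .
$$
There, $\|\D^2g_i\|\le M_{j-1}+2^{-j}+\sum_{k=j}^i2^{-k}\le M_i$. At the points that lie
over no tube of step $i$, one has $\|\D^2g_i\|\le M_{i-1}+2^{-i}\le M_i$. This proves
\eqref{in:Mi} and completes the induction.

The sequence $(g_i)$ converges uniformly, together with its first derivatives. Its limit
$g$ satisfies the bounds in the statement, and
\begin{equation} \label{in:tail}
 \|g-g_i\|_\infty\le a_ik_i^{-2}/i .
\end{equation}
For $\Pi\in\A_j$ and $i\ge j$, the tubes of the steps after $i$ miss $\Pi^i$. Hence
$$
 g=g_{j-1}+q_{\Pi,i}+\sum_{k\ge j}r_k\qquad\hbox{on }P^{-1}(\Pi^i).
$$
The last sum takes values in $W_0$. By \eqref{in:taylor}, its second differences with
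$\|v\|\le h_i$ have norm at most $\theta_jh_i^2/2$. So Lemma \ref{lem:twist} (iii) yields:
\begin{itemize}
\item[(B)] $g$ maps $P^{-1}(\Pi^i)$ into $W=W_{j-1}+\R w_i$. It twists by
$\theta_jh_i^2/2$ in $W$ every segment $\sigma\subseteq P^{-1}(\Pi^i)$ of length at most
$2h_i$ such that $\phi_i(\sigma)$ has length at least $h_i/4$.
\end{itemize}

In the rest of the proof, $S\ne\X$ is a closed convex set with at least two points, and
$f(S)$ is convex. Interiors of subsets of $W_0$ are relative to $W_0$.

\smallskip\noindent{\it Fourth part: $P(S)$ has nonempty interior.}
Otherwise $\mu\circ P$ is constant on $S$ for some $\mu\in W_0^*$ of norm one. Fix distinct
$x,y\in S$. The function $\mu\circ P\circ f^{-1}$ is constant on the convex set $f(S)$, so
its derivative at $f(x)$, namely $\nu=\mu\circ P\circ\D f(x)^{-1}$, vanishes on
$f(S)-f(x)$. Consequently $\nu\circ g$ is affine on $[x,y]$. As
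$\|\D f(x)^{-1}-{\rm id}\|\le1/7$, one has $\|\nu-\mu\circ P\|\le5/7$. Thus $\nu$ does not
vanish on $W_0$, and $\nu(Pw)\ne0$ for some $w\in\mathcal D$.

Choose $\phi\in\Phi$ and a multiple $v$ of $y-x$ with $\phi(v)=1$. For large $i$ with
$(\phi_i,w_i)=(\phi,w)$, the segment $[x,y]$ contains four points $z_l=z_0+l\pi v/k_i$,
$l=0,\dots,3$, with $\cos(k_i\phi(z_0))=1$. Apply the third difference
$u\mapsto u(z_0)-3u(z_1)+3u(z_2)-u(z_3)$ to
$$
 g=r_i+(g_{i-1}+q_i)+(g-g_i).
$$
The first term gives $8a_ik_i^{-2}Pw$. By \eqref{in:choices} and \eqref{in:tail}, the other
two give a vector of norm at most $(\pi^3\|v\|^3+8)a_ik_i^{-2}/i$. So the third difference
of $\nu\circ g$ is nonzero for large $i$, a contradiction.

\smallskip\noindent{\it Fifth part: the effect of a sheet.}
Let $x,y\in S$ satisfy $0<\|x-y\|<1$ and $Px,Py\in\inte P(S)$, and let $\|w\|<1$. We claim
that
\begin{equation} \label{in:sheet}
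 \Pi(Px,Py,Pw)\in\A_j\quad\Longrightarrow\quad
 \frac{x+y}{2}+\kappa_j\|x-y\|^2w\in S .
\end{equation}
Call this sheet $\Pi$, and write $\Pi^i=\Pi+u_i$, with $u_i\to0$. The vectors
$Pw+({\rm id}-P)\tilde w$, $\tilde w\in\mathcal D$, have the same projection as $w$ and
approximate it. As $S$ is closed, one may therefore assume that $w\in W_0+\R\tilde w$ for
some $\tilde w\in\mathcal D$.

There is a polytope $H\subseteq S$ with $Px\in\inte P(H)$. For each $s\in(0,1]$, the subset
$x+s(H-x)$ of $S$ projects onto a neighbourhood of $Px$. Hence, for large $i$, there are
$x_i\in S$ with $Px_i=Px+u_i$ and $x_i\to x$. Likewise there are $y_i\in S$ with
$Py_i=Py+u_i$ and $y_i\to y$. Then
$$
 [x_i,y_i]+[0,2]w\subseteq P^{-1}(\Pi^i).
$$
Choose $\phi\in\Phi$ with $\phi(y-x)>\|y-x\|/2$, and let $i$ be large, with
$(\phi_i,w_i)=(\phi,\tilde w)$. The $h_i$-chords relative to $x_i,y_i,w$ have length at most
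$9h_i/8$, and their images under $\phi$ have length at least $3h_i/8$. By (B) and Lemma
\ref{lem:push}, $(x_i+y_i)/2+\kappa_j\|x_i-y_i\|^2w\in S$. Letting $i\to\infty$ proves
\eqref{in:sheet}.

\smallskip\noindent{\it Sixth part: the estimate.}
Let $x,y\in S$, with $\epsilon=\|x-y\|\in(0,\epsilon_0]$, and put $\bar x=(x+y)/2$. By
separation, the radius of the largest ball centered at $\bar x$ and contained in $S$ is
$$
 d=\inf_{\nu\in\X^*,\ \|\nu\|=1}\ \sup_{z\in S}\,\nu(z-\bar x)\in[0,+\infty).
$$
Suppose that $H\subseteq(S-\bar x)\cap\ball{0}{R}$, and that $P(H)$ contains an open ball of
$W_0$ with some center $p$ and radius $\varrho>0$. We claim that
\begin{equation} \label{in:boot}
 2\tau_j\le\varrho\quad\Longrightarrow\quad
 d\ge\frac{\kappa_j\epsilon^2}{64}-\frac{\tau_jR}{\varrho}.
\end{equation}
Put $s=\tau_j/\varrho\le1/2$. One may assume $sR\le\epsilon/8$, since otherwise the
right-hand side is negative. Let $\tilde x=(x+\bar x)/2$ and $\tilde y=(y+\bar x)/2$. By
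convexity, $\tilde x+sH$ and $\tilde y+sH$ lie in $S$. Their projections contain the open
balls of radius $\tau_j$ centered at $a=P\tilde x+sp$ and $b=P\tilde y+sp$.

Given $\nu$ of norm one, choose $w$ with $\|w\|\le1/2$ and $\nu(w)\ge3/8$, and apply (A) to
$a$, $b$ and $c=Pw$. There are $x'\in\tilde x+sH$ and $y'\in\tilde y+sH$ with $Px'=a'$ and
$Py'=b'$, and these projections are interior to $P(S)$. Moreover,
$\epsilon/4\le\|x'-y'\|\le3\epsilon/4$. The vector $w'=w+c'-c$ satisfies $Pw'=c'$,
$\|w'\|<1$ and $\nu(w')\ge1/4$, because $\tau_j\le1/8$. Now \eqref{in:sheet}, applied to
$x',y',w'$, gives
$$
 \sup_{z\in S}\nu(z-\bar x)\ge-sR+\kappa_j\cdot\frac{\epsilon^2}{16}\cdot\frac14 ,
$$
which proves \eqref{in:boot}.

This inequality is used twice. By the fourth part, some polytope $H$ is admissible. Since
$\tau_j/\kappa_j\to0$, it follows that $d>0$. Therefore $H=W_0\cap\ball{0}{d}$ is admissible
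too, with $R=\varrho=d$. If $j\ge1$ is the least index with $2\tau_j\le d$, then
\eqref{in:boot} gives $d\ge\kappa_j\epsilon^2/64-d/2$, that is,
$$
 d\ge\frac{\kappa_j}{96}\,\epsilon^2 .
$$
If $j>1$, then $d<2\tau_{j-1}=\kappa_j\epsilon_{j-1}^2/96$, and so
$\epsilon\le\epsilon_{j-1}$. If $j=1$, the last inequality holds by assumption. In both cases
\eqref{in:epsj} yields $d\ge\omega(\epsilon)$, which is \eqref{in:main}.

Finally, a segment longer than $\epsilon_0$ contains a concentric one of length $\epsilon_0$.
So $\delta_S$ is positive on all of its domain.
\end{proof}

When the norm of $\X$ is of power type $2$, the mapping $f$ has many convex sets with convex
images. By \cite[Theorem 3.2]{Uder17}, these include all sets near a given point with
$\delta_S(\epsilon)\ge c\epsilon^2$, for $c$ large enough. Theorem \ref{thm:main} shows that
they include no set whose modulus falls below $\omega$ on $(0,\epsilon_0]$. The next theorem
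shows that the gap between the two orders cannot be closed by any mapping.

\begin{theorem} \label{thm:sharp}
Let $f$ map a neighbourhood of $x_0\in\X$ into a Banach space $\Y\ne\{0\}$. Suppose that:
\begin{itemize}
\item[(i)] $\dim\X\ge2$ and $\X$ has an equivalent norm of power type $2$;
\item[(ii)] $f$ is of class $\Coneone$ and $\D f(x_0)$ is onto.
\end{itemize}
Then, for every $c>0$, each neighbourhood of $x_0$ contains a closed convex set $S$ with
nonempty interior such that $f(S)$ is convex and $\delta_S(\epsilon)\le c\epsilon^2$ for all
sufficiently small $\epsilon$.
\end{theorem}

\begin{proof}
Assume $x_0=0$. Choose $\lambda\in\Y^*$ such that $\phi=\lambda\circ\D f(0)$ has norm one. Put
$\psi=\lambda\circ f$, and let $\ell\ge1$ be a Lipschitz constant of $\D\psi$. As $\X$ is
reflexive, there is $e$ with $\|e\|=\phi(e)=1$. Write $x'=x-\phi(x)e$. Let $N$ be as in
\eqref{in:N}, fix $\gamma\in(0,1/8]$, and define
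$$
 N_M(x)=MN(x')+\ell\gamma^{-2}\phi(x)^2,\qquad M\in[\gamma,\ell].
$$
Since $\|v'\|^2+\phi(v)^2\ge\|v\|^2/2$, the function $N_M$ satisfies \eqref{in:N} with the last
term multiplied by $M/2$. Below, $C_0,C_1,C_2$ denote constants independent of $\gamma$.

\smallskip\noindent{\it First part: sets with convex image.}
Let $V=\{x:\ N(x)\le r^2\}\subseteq\ball{0}{r}$. Here we follow the argument of
\cite{Poly01,Uder17}. By the Lyusternik--Graves theorem (see \cite{DonRoc14}), the distance of
$z$ from $f^{-1}(\zeta)$ is at most a constant times $\|\zeta-f(z)\|$, for $(z,\zeta)$ near
$(0,f(0))$. In view of \eqref{in:taylor}, for small $r$, all $x,y\in V$ and $t\in[0,1]$, there
is $\hat x$ with
$$
 f(\hat x)=(1-t)f(x)+tf(y),\qquad\|\hat x-x_t\|\le C_0\,t(1-t)\|x-y\|^2 .
$$
The Lipschitz constants of $N$, $N_M$ and $\psi-\phi$ on $\ball{0}{2r}$ tend to $0$ with $r$,
uniformly in $M$. So one can fix an arbitrarily small $r\le1/2$ such that all the functions
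$\pm(\psi-\phi)+N_M$ are $\gamma^2$-Lipschitz on $V$, and
\begin{equation} \label{in:hat}
 u(\hat x)\le(1-t)u(x)+tu(y)
\end{equation}
for $u=N$ and every $u=N_M$. For $u=\pm\psi$, equality holds in \eqref{in:hat}. Therefore the
intersection of $V$ with any sublevel set of $\pm\psi+N_M$ has convex image.

\smallskip\noindent{\it Second part: a nearly flat direction.}
We claim that there are a function $u=\pm\psi+N_M$, convex on $V$, a point $z$ and a vector
$v\ne0$ such that
\begin{equation} \label{in:flat}
 \ball{z}{2\|v\|}\subseteq V,\qquad|\phi(v)|\le\gamma\|v\|,\qquad
 \Delta u(z,v)\le C_1\gamma\|v\|^2 .
\end{equation}
Both functions $\pm\psi+N_\ell$ are convex on $V$. Let $M_\pm$ be the least
$M\in[\gamma,\ell]$ for which $\pm\psi+N_M$ is convex on $V$. If $M_+=M_-=\gamma$, take $z=0$, a
small nonzero $v\in\ker\phi$, $M=\gamma$, and the sign for which $\pm\Delta\psi(0,v)\le0$. Then
$\Delta u(0,v)\le\gamma N(v)$, and \eqref{in:flat} holds.

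Otherwise, take a sign with $M=M_\pm>\gamma$, and let $0<\tau<\min\{M-\gamma,\gamma^2/\ell\}$.
The continuous function $\pm\psi+N_{M-\tau}$ is not convex on $\inte V$. As convexity is a local
property, it has a negative second difference at some $(z,v)$ with
$\ball{z}{2\|v\|}\subseteq V$. This means that
$$
 (M-\tau)\Delta N(z',v')+\ell\gamma^{-2}\phi(v)^2<\mp\Delta\psi(z,v)\le\frac{\ell}{2}\|v\|^2 .
$$
Hence $|\phi(v)|\le\gamma\|v\|$ and $\Delta u(z,v)<\tau\Delta N(z',v')\le\gamma\|v\|^2$. The claim
is proved.

\smallskip\noindent{\it Third part: the set $S$.}
After changing the signs of $\lambda$ and $e$ if necessary, $u=\psi+N_M$. For
$|s|\le4\gamma\|v\|$, the vector $v_s=v+se$ has norm between $\|v\|/2$ and $3\|v\|/2$, and
$$
 |u(z+v_s)-u(z-v_s)-2\phi(v_s)|\le2\gamma^2\|v_s\| .
$$
Since $\phi(v_s)=\phi(v)+s$, the intermediate value theorem gives $\tilde v=v_s$ with
$u(z+\tilde v)=u(z-\tilde v)$. For this vector, $|\phi(\tilde v)|\le\gamma^2\|\tilde v\|$. The
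derivative of $s\mapsto\Delta\psi(z,v_s)$ is at most $\ell\|v_s\|$ in absolute value, and
$\tilde v'=v'$. Thus
$$
 0\le\Delta u(z,\tilde v)\le\Delta u(z,v)+6\ell\gamma\|v\|^2+\ell\gamma^2\|\tilde v\|^2
 \le C_2\gamma\|\tilde v\|^2 .
$$
The set $S=\{x\in V:\ u(x)\le u(z)+\Delta u(z,\tilde v)\}$ is closed and convex, contains
$z\pm\tilde v$ and has convex image. On $V$, the function $u$ increases in the direction $e$ at
rate at least $1/2$. Hence $z-se\in\inte S$ for small $s>0$, while $z+se\notin S$ for
$s>2\Delta u(z,\tilde v)$. With $\epsilon=2\|\tilde v\|\le1$, this gives
$\delta_S(\epsilon)\le C_2\gamma\epsilon^2$. If $64C_2\gamma<\min\{1,c\}$, then \eqref{in:figiel}
yields $\delta_S(\epsilon')\le c(\epsilon')^2$ for all $\epsilon'\le\epsilon/4$.
\end{proof}

\begin{corollary}
Let $\X$ be a separable Banach space satisfying hypothesis (i) of Theorem \ref{thm:sharp}, and let
$\omega$ be a positive function on $(0,+\infty)$. The following are equivalent:
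\begin{itemize}
\item[(a)] there are a $\Coneone$ diffeomorphism $f$ of $\X$ and $\epsilon_0>0$ such that
\eqref{in:main} holds for every closed convex set $S$ with $f(S)$ convex;
\item[(b)] $\omega(\epsilon)=o(\epsilon^2)$ as $\epsilon\to0^+$.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, (b) implies (a). If (a) holds, Theorem \ref{thm:sharp} gives
$\limsup_{\epsilon\to0^+}\omega(\epsilon)/\epsilon^2\le c$ for every $c>0$.
\end{proof}

In the same spaces, the smoothness of the mapping in Theorem \ref{thm:main} cannot be raised to
${\rm C}^2$.

\begin{proposition}
Let $\X$ satisfy hypothesis (i) of Theorem \ref{thm:sharp}, and let $f$ be of class ${\rm C}^2$
near $x_0$, with $\D f(x_0)$ invertible. Then each neighbourhood of $x_0$ contains a closed convex
set with nonempty interior and convex image, whose boundary contains a nondegenerate segment.
\end{proposition}

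\begin{proof}
On a small open ball $U$ around $x_0$ put $\Gamma_x(v)=\D f(x)^{-1}\D^2f(x)(v,v)$. Suppose first
that $\Gamma_x(v)\in\R v$ for all $x\in U$ and $v\in\X$. Then the image of a segment in $U$ is a
regular curve whose acceleration is parallel to its velocity, hence a segment. Any closed
half-ball in $U$ has the required properties.

Otherwise, after a translation, $0\in U$ and $\Gamma_0(v_0)\notin\R v_0$ for some $v_0$. Choose
$\phi\in\X^*$ with $\phi(v_0)=0$ and $\phi(\Gamma_0(v_0))<0$, and a bounded projection
$x\mapsto x'$ with kernel $\R v_0$. For $K$ large enough and some $a>0$,
$$
 \tfrac12\phi(\Gamma_0(v))-K\|v'\|^2\le-a\|v\|^2,\quad\forall v\in\X .
$$
By Taylor's formula, the local preimage $\hat x$ of $(1-t)f(x)+tf(y)$ satisfies
$$
 \hat x=x_t+t(1-t)\left(\tfrac12\Gamma_0(y-x)+o(1)\|y-x\|^2\right)
$$
as $x,y\to0$, uniformly in $t$. Together with \eqref{in:N}, this shows that \eqref{in:hat} holds
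near $0$ for $N$ and for the convex function $u(x)=\phi(x)+KN(x')$. So, for small $r$, the closed
convex set $S=\{x:\ N(x)\le r^2,\ u(x)\le0\}$ has convex image. It has interior points, because $u$
takes negative values arbitrarily near $0$. It lies in $\{\phi\le0\}$ and contains the small
multiples of $v_0$, which are therefore boundary points.
\end{proof}

\section{Applications to optimization and to the geometry of Banach spaces} \label{Sec:4}

In \cite[Section 4]{Uder17}, uniform convexity of the constraint set $S$ is used to obtain strong
duality for nonconvex problems. Theorem \ref{thm:main} gives an implication in the opposite
direction. Let $f$, $\omega$ and $\epsilon_0$ be as in that theorem, with $\dim\X\ge2$, and let
$x_0\in\inte S$. For $e\in\X\setminus\{0\}$, choose $\lambda_e\in\X^*$ with $\lambda_e(e)=1$, let
$Q_e:\X\longrightarrow\X/\R e$ be the quotient map, and consider
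$$
 \min_{x\in S}\lambda_e(f(x))\quad\hbox{ subject to }\quad Q_e(f(x)-f(x_0))=0 .
 \leqno({\mathcal P}_e)
$$
The point $x_0$ is feasible. The pair formed by the objective and the constraint is of class
$\Coneone$ and has surjective derivative everywhere, as required in \cite{Uder17}. The Lagrangian is
$$
 {\rm L}(y^*,x)=\lambda_e(f(x))+\langle y^*,Q_e(f(x)-f(x_0))\rangle ,
$$
and the duality gap is the infimum in $({\mathcal P}_e)$ minus
$\sup_{y^*}\inf_{x\in S}{\rm L}(y^*,x)$.

\begin{corollary}
Let $S$ be closed, bounded and convex, and let $x_0\in\inte S$. If every problem
$({\mathcal P}_e)$ has zero duality gap, then $S$ is uniformly convex and satisfies \eqref{in:main}.
\end{corollary}

\begin{proof}
Let $K$ be the closed convex hull of $f(S)$, so that $f(x_0)\in\inte K$. Given $b\in\fr K$, take
$e=f(x_0)-b$. A continuous affine function has the same infimum on $f(S)$ and on $K$. Hence
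$\inf_{x\in S}{\rm L}(y^*,x)\le\lambda_e(b)$ for every $y^*$. On the other hand, a feasible point
satisfies $f(x)=b+se$, where $s\ge0$ because $b\notin\inte K$. If the gap is zero, $s$ can be taken
arbitrarily small. As $f(S)$ is closed, $b\in f(S)$.

So the boundary of the closed bounded set $f^{-1}(K)$ lies in $S$. Every point of that set lies on a
segment with endpoints in its boundary, and $S$ is convex. Thus $f(S)=K$, and Theorem \ref{thm:main}
applies.
\end{proof}

The last consequence concerns spaces such as $c_0$, $l^1$, ${\rm C}([0,1])$, and the uniformly
convex spaces $l^p$ and $L^p(0,1)$ with $2<p<\infty$. In them, no class of nontrivial closed convex
sets supports a convexity principle for $\Coneone$ diffeomorphisms, even if the sets depend on the
mapping and are allowed to be compact.

\begin{corollary}
Let $\X$ be a separable Banach space with no equivalent norm of power type $2$. Then there is a
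$\Coneone$ diffeomorphism of $\X$ under which the only nonempty closed convex sets with convex image
are the singletons and $\X$.
\end{corollary}

\begin{proof}
For an integer $R\ge1$ and $\epsilon>0$, let $a_R(\epsilon)$ be the supremum of the numbers
$c\in[0,1]$ for which there is a norm with $R^{-1}\|\cdot\|\le|\cdot|\le R\|\cdot\|$ and
$$
 \left|\frac{x+y}{2}\right|\le1-c\|x-y\|^2\quad\hbox{ whenever }|x|,|y|<1,\ \|x-y\|\ge\epsilon .
$$
The function $a_R$ is nondecreasing. It tends to $0$ as $\epsilon\to0^+$, since otherwise a pointwise
cluster point of such norms would be of power type $2$. Hence
$$
 b(\epsilon)=\epsilon+\sum_{R\ge1}2^{-R}\sqrt{a_R(2\epsilon)}
$$
is positive, nondecreasing, and tends to $0$ as $\epsilon\to0^+$. Apply Theorem \ref{thm:main} with
$\omega(\epsilon)=b(\epsilon)\epsilon^2$.

Suppose that a closed convex set $S\ne\X$ with at least two points has convex image. It has interior
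points by \eqref{in:main}, and it is bounded by Remark \ref{rem:facts} (i). So the gauge $|\cdot|$ of
$S-S$ is a norm with $R^{-1}\|\cdot\|\le|\cdot|\le R\|\cdot\|$ for some $R$. Let
$\epsilon\le2\epsilon_0$, $|x|,|y|<1$ and $\|x-y\|\ge\epsilon$. Write $x=x_1-x_2$ and $y=y_1-y_2$,
with $x_k,y_k\in S$. One of the segments $[x_k,y_k]$ has length at least
$$
 t=\min\left\{\frac{\|x-y\|}{2},\epsilon_0\right\}
 \ge\max\left\{\frac{\epsilon}{2},\frac{\epsilon_0}{2R}\|x-y\|\right\}.
$$
By \eqref{in:main}, applied to a concentric segment of length $t$, the set $S-S$ contains
$\ball{(x+y)/2}{\omega(t)}$. Therefore
$$
 \left|\frac{x+y}{2}\right|\le1-\frac{\omega(t)}{R}
 \le1-\frac{\epsilon_0^2}{4R^3}\,b(\epsilon/2)\,\|x-y\|^2 .
$$
With $c_0=\epsilon_0^2/(4R^3)$, it follows that
$a_R(\epsilon)\ge c_0b(\epsilon/2)>c_02^{-R}\sqrt{a_R(\epsilon)}$ for all small $\epsilon$. This
contradicts $a_R(\epsilon)\to0$.
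\end{proof}

\end{document}
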